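# Optimal Elimination Orders for Generalized Local Learning with Exact Tests of Bounded Order: The Four Regimes of *max-k*

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Local Learning (GLL) searches for the parents and children of a target. It discards, one at a time and permanently, variables that some subset of the current candidates makes independent of the target. The order of these operations is left to a heuristic. We study what the best order can achieve when conditioning sets have at most $k$ variables. We assume a faithful Bayesian network without hidden variables, correctly answered tests and, unless stated otherwise, no symmetry correction.

Call a variable *separable* if some set of at most $k$ variables makes it independent of the target. For $k=1$, every order discards all separable variables. For $k=2$, the best order does. For $k=3$, the number that the best order must keep is the vertex cover number of a forest. This number is computable in polynomial time, and its worst case is exactly half of the separable variables. For each fixed $k\ge4$, finding the best order is NP-hard, and the worst-case fraction kept lies between $1-1/(k-1)$ and $1-1/k$. For every $k\ge3$, linearly many false positives can be unavoidable even when the target has only $k+1$ neighbors and all other variables are separable.

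**Keywords:** local causal discovery, feature selection, order dependence, low-order conditional independence, vertex separators

## 1. Introduction

This paper asks how far a better heuristic can improve the parsimony of the GLL algorithms of Aliferis et al. (2010). These algorithms maintain a candidate set $TPC(T)$ for the set $PC(T)$ of parents and children of a target $T$. Their soundness theorem covers every admissible heuristic, but it needs unrestricted conditioning sets and a symmetry correction. The versions evaluated in that work omit the correction and limit conditioning sets to *max-k* $\in\{1,2,3,4\}$ variables.

One cost of the limit is evident: a variable that has only large separating sets cannot be removed. There is also a second cost. A discarded variable cannot be conditioned on again, so one correct removal can destroy the only small separating set of another variable. This is the only cost that the choice of heuristic can affect.

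We analyze it for faithful networks without hidden variables, with correct tests and no symmetry correction. The four values of *max-k* used by Aliferis et al. turn out to behave in four different ways.

| *max-k* | Can the order change the output? | Worst-case fraction of separable variables kept by the best order | Finding the best order |
|---|---|---|---|
| 1 | no | $0$ | any order works |
| 2 | yes | $0$ | polynomial time |
| 3 | yes | exactly $1/2$ | polynomial time |
| fixed $k\ge4$ | yes | between $1-\frac1{k-1}$ and $1-\frac1k$ | NP-hard |

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 reduces the problem to one about vertex cuts among the ancestors of $T$. Section 5 establishes the four regimes. Section 6 compares the published heuristics with the best order, and Section 7 discusses the findings. The two longest proofs are in the Appendix.

## 2. Background

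### 2.1 Brief review of local search, order dependence and low-order tests

HITON (Aliferis et al., 2003) and MMPC (Tsamardinos et al., 2003) were introduced in 2003. Both can retain descendants of the target, which motivated the symmetry correction (Tsamardinos et al., 2006; Peña et al., 2007). In 2010 Aliferis et al. unified these methods as GLL. They observed that *max-k* admits false positives whose separating sets are all too large.

In 2014 Colombo and Maathuis analyzed the order dependence of the PC algorithm. There it arises from testing errors and disappears with correct, unrestricted tests. Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) studied what can be learned from tests of bounded order when any variable may be conditioned on. Loranchet and Assaad (2025) analyzed the spurious neighbors of a PC-style local search. The lower bounds of Mokhtarian et al. (2020) and Franquesa Monés et al. (2026) concern the number of tests rather than the attainable output.

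Two of our tools have precedents elsewhere. Proposition 1 is the usual closure argument for functional dependencies, for which minimum keys are NP-hard to find in general (Lucchesi and Osborn, 1978). Our analysis of overlapping cuts of size three resembles the crossedge analysis of Grohe (2016) for 3-connected graphs. We need no connectivity assumption and prove the required statements directly.

### 2.2 Focus of the paper

To our knowledge, no earlier work determines the smallest output attainable by ordering the eliminations, or the complexity of attaining it. Hardness for arbitrary functional dependencies does not settle these questions, because d-separation restricts which removals can obstruct each other. Our results show how this restriction weakens as $k$ grows.

## 3. Notation and definitions

Throughout, the distribution is faithful to a directed acyclic graph $G$ on the observed variables $V$, and every test is answered correctly. Thus $I(X,T\mid Z)$ holds exactly when $Z$ d-separates $X$ and $T$. We write $n=|V|-1$, and $k\ge1$ for *max-k*. The set $An(W)$ consists of $W$ and its ancestors.

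**Definition 1: Separator.** A *separator* of $X$ is a set $Z\subseteq V\setminus\{X,T\}$ with $|Z|\le k$ and $I(X,T\mid Z)$. A variable with a separator is *separable*. Let $S$ be the set of separable variables, let $A=S\cap An(T)$, and let $U=V\setminus(S\cup\{T\})$. Note that $PC(T)\subseteq U$.

**Definition 2: Run and excess.** A sequence of distinct variables is *valid* if each member has a separator containing no earlier member. A *run* is a valid sequence that cannot be extended at its end. Its *output* consists of the non-target variables outside the sequence. Its *excess* is the number of separable variables in the output. The least excess of a run is $\mathrm{opt}_k(G,T)$.

Every output contains $U$, so minimizing the excess minimizes the number of false positives.

Runs model the subroutine GLL-PC-nonsym under its second admissibility rule. A variable is discarded only when it has a separator in the current $TPC(T)$, and it is then unavailable for later tests. As in the published pseudocode, removals from $TPC(T)$ take effect one at a time. The discarded variables of any execution therefore form a run. Conversely, GLL permits the initialization $TPC(T)=V\setminus\{T\}$, after which one elimination pass in a suitable order realizes any given run.

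The *symmetry correction* additionally deletes $X$ from the output if $T$ is absent from the output for target $X$.

**Definition 3: Removable set and deadlock.** A set $R\subseteq S$ is *removable* if it has a valid ordering. A nonempty set $C\subseteq S$ is a *deadlock* if every separator of every member of $C$ meets $C$.

The *moral graph* of $An(W)$ joins two vertices if they are adjacent in $G$ or have a common child in $An(W)$.

**Definition 4: Region.** Let $H$ be the moral graph of $An(T)$. For a vertex set $B$, let $N(B)$ be the set of vertices outside $B$ with an $H$-neighbor in $B$, and let $N[B]=B\cup N(B)$. A *region* is a nonempty connected set $B$ in $H$ with $T\notin N[B]$ and $|N(B)|\le k$. It is *maximal* if no other region contains it.

**Property 1** (Lauritzen et al., 1990): $I(X,T\mid Z)$ holds if and only if $Z$ meets every $X$–$T$ path in the moral graph of $An(\{X,T\}\cup Z)$.

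**Property 2** (Tian et al., 1998): If $Z$ is a separator of $X$, so is $Z\cap An(\{X,T\})$.

## 4. A general framework for elimination orders

We consider two problems.

**Problem 1:** Determine how large $\mathrm{opt}_k(G,T)$ can be.

**Problem 2:** Find a run whose excess is $\mathrm{opt}_k(G,T)$.

### 4.1 Deadlocks determine the optimum

**Proposition 1:** A set $R\subseteq S$ is removable if and only if it contains no deadlock. Hence $\mathrm{opt}_k(G,T)$ is the least size of a set meeting all deadlocks.

**Proof:** Suppose $R$ has a valid ordering and $\emptyset\ne C\subseteq R$. The last member of $C$ in that ordering has a separator disjoint from $C$, so $C$ is not a deadlock.

Conversely, if a nonempty $R$ contains no deadlock, some member has a separator disjoint from $R$. Put that member last and order the others recursively.

The second statement follows because every valid sequence extends to a run. □

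Given the list of separators, this argument decides removability and finds a valid ordering in polynomial time.

### 4.2 Only ancestors obstruct the best order

**Proposition 2:**

a. If $B$ is a region, then $N(B)$ is a separator of every member of $B$. Every separator of a variable $X\in A$ contains $N(B)$ for some region $B\ni X$.

b. The set $S\setminus A$ can be removed in reverse topological order.

c. Every minimal deadlock is contained in $A$.

**Proof:** (a) The first statement follows from Property 1. For the second, let $Z$ be a separator of $X$. By Property 2, so is $Z'=Z\cap An(T)$. Take $B$ to be the component of $X$ in $H-Z'$.

(b) Each $X\in S\setminus A$ has a separator within $An(\{X,T\})$. The variables removed before $X$ are ancestors of neither $X$ nor $T$.

(c) By (b), every deadlock $C$ meets $A$. If some $X\in C\cap A$ had a separator $Z$ disjoint from $C\cap A$, then $Z\cap An(T)$ would be a separator disjoint from $C$. Thus $C\cap A$ is itself a deadlock. □

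**Corollary 1:** Suppose that the run for each target starts as in Proposition 2(b). Then GLL with symmetry correction returns exactly $U$, for every $k$.

**Proof:** Separability is symmetric in $X$ and $T$, and at least one of the two is not an ancestor of the other. So each separable pair is split in one of its two runs. An inseparable pair is split in neither. □

### 4.3 Merging regions

**Proposition 3:** Let $B,D$ be regions, neither containing the other, with $B\cup D$ connected. Then $N(B)$ meets $D$, $N(D)$ meets $B$, and
$$|N(B\cup D)|\le |N(B)|+|N(D)|-2.$$

**Proof:** Connectedness gives an edge from $B$ to $D\setminus B$ and an edge from $D$ to $B\setminus D$. Now use the identity
$$N(B\cup D)=(N(B)\setminus D)\cup(N(D)\setminus B).\tag{1}$$
□

Such a union has at most $2k-2$ neighbors. For $k=2$ it is again a region, and for $k=3$ it can fail to be one only when the bound is attained. This is the source of the different regimes.

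## 5. The four regimes of *max-k*

### 5.1 For *max-k* ≤ 2, the best order removes every separable variable

**Theorem 1:** If $k=1$, every run has output $U$. If $k=2$, some run has output $U$, and one can be found in polynomial time from the tests $I(X,T\mid Z)$ with $|Z|\le2$.

**Proof:** Let $k=1$. It suffices to show that each $X\in S$ has a separator inside $U$. This is clear if $I(X,T\mid\emptyset)$. Otherwise there is a collider-free path $\pi$ between $X$ and $T$, and every separator of $X$ is a single vertex of $\pi$. Let $Y$ be the one closest to $T$.

Suppose $Y$ is separable. It then has a separator $\{W\}$, with $W$ on $\pi$ strictly between $Y$ and $T$. Since $\pi$ has no collider, $Y\in An(\{X,T\})$ and $W\in An(\{Y,T\})$.

Let $M$ be the moral graph of $An(\{X,T\})$, and let $D$ be the component of $T$ in $M-Y$. Then $X\notin D$. A vertex of $M$ outside $An(\{Y,T\})$ has a directed path to $X$ avoiding $Y$. Hence $D\subseteq An(\{Y,T\})$.

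Every $X$–$T$ path in $M$ ends with a $Y$–$T$ segment inside $D\cup\{Y\}$. Each edge of this segment has an end in $D$, so any common child of its ends in $M$ also lies in $D\cup\{Y\}$. The segment is therefore a path in the moral graph of $An(\{Y,T\})$, and it contains $W$. Thus $\{W\}$ is a separator of $X$, contrary to the choice of $Y$. So $Y\in U$.

Let $k=2$, and let $B$ be a maximal region. If some $Y\in N(B)$ were separable, it would lie in a region $D$. Neither of $B,D$ contains the other, so Proposition 3 would make $B\cup D$ a larger region. Hence $N(B)\subseteq U$, and every member of $A$ has a separator inside $U$. By Proposition 2(c) there is no deadlock, and Proposition 1 supplies the run. □

### 5.2 For *max-k* = 3, the optimum is a vertex cover of a forest

Let $k=3$. A *link* is a pair of distinct maximal regions $B,B'$ whose union is connected. The union is not a region, so it has at least four neighbors. By Proposition 3, the two sets on the right of (1) have at most two elements each. They must therefore be disjoint and have exactly two each. Consequently there are vertices $x,y$ with
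$$N(B')\cap B=\{x\},\qquad N(B)\cap B'=\{y\},\qquad N(B)\cap N(B')=\emptyset.\tag{2}$$
We call $x$ and $y$ the *endpoints* of the link. The *conflict graph* $\Gamma$ has vertex set $A$ and joins the two endpoints of each link.

**Theorem 2:** Let $k=3$. Then $\Gamma$ is a forest, and $\mathrm{opt}_3(G,T)$ is the size of its minimum vertex cover. In particular, $\mathrm{opt}_3(G,T)\le|A|/2$. An optimal run can be found in polynomial time from the tests $I(X,T\mid Z)$ with $|Z|\le3$, without knowledge of $G$.

See the Appendix for the proof.

For a trace, take $X_1\to X_2\to X_3$. Give $X_1$ and $X_3$ two further children each, give $X_2$ one further child, and make these five variables the parents of $T$. The only separator of $X_i$ is the set of its three $H$-neighbors, and the edges of $\Gamma$ are $X_1X_2$ and $X_2X_3$.

- Discarding $X_2$ first leaves both $X_1$ and $X_3$ in the output.
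- Discarding $X_1$ first allows $X_3$ to be discarded too. Only $X_2$ remains, which is optimal.

### 5.3 For *max-k* ≥ 3, every order can leave many false positives

**Theorem 3:** Let $k\ge3$.

a. Every network satisfies $\mathrm{opt}_k(G,T)\le(1-1/k)|A|$.

b. There are arbitrarily large networks with $U=PC(T)$ and $\mathrm{opt}_k(G,T)=\big(1-\frac1{k-1}\big)|S|>0$.

c. There are arbitrarily large networks of maximum degree $k+1$ with $U=PC(T)$, $|PC(T)|=k+1$, and $\mathrm{opt}_k(G,T)\ge n/21$.

**Proof:** (a) Start with $R=A$. Select the topologically last $X\in R$ and a separator $Z\subseteq An(T)$ of $X$. The set $Z$ must block a directed path from $X$ to $T$, and the interior of that path lies outside $R$. Hence $|Z\cap R|\le k-1$. Delete $\{X\}\cup Z$ from $R$, and repeat until $R$ is empty.

At least $|A|/k$ variables are selected, and the separator of each avoids those selected later. So we may remove $S\setminus A$ first and then the selected variables in reverse order.

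(b) Take $m$ disjoint complete acyclic graphs, each on $k-1$ vertices. Give each vertex two new children of its own, and make all these children parents of $T$. Each clique vertex has $k$ neighbors in $H$ and is separable.

A region contains no parent of $T$, so it lies within one clique. A set of $s$ members of a clique has $2s+(k-1-s)$ neighbors, which exceeds $k$ when $s\ge2$. All regions are therefore single vertices. By Proposition 2(a), any two members of a clique form a deadlock. Every run removes exactly one vertex from each clique.

(c) Take the same cliques without the added children, and number the members of each $1,\dots,k-1$. We build $k+1$ directed paths to $T$, called rails. Member $i$ of each clique is attached to rail $i$. It is also attached to rail $k$ if $i$ is odd, and to rail $k+1$ if $i$ is even.

An attachment of $X$ consists of three new vertices $a,b,c$ with edges $X\to a\to c\leftarrow b$. Along each rail, the $c$ of one attachment is the parent of the $b$ of the next. The last $c$ is a parent of $T$.

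Thus $n=7(k-1)m$, and the target has $k+1$ parents and no children. Every non-neighbor of $T$ has at most $k$ neighbors in $H$, so it is separable. The maximum degree of $G$ is $k+1$.

Let $X,X'$ be an odd and an even member of one clique. In $H$ there are $k+1$ paths from $\{X,X'\}$ to $T$ that share no vertex outside $\{X,X',T\}$. Rail $i\le k-1$ is reached through member $i$, rail $k$ from $X$, and rail $k+1$ from $X'$. Hence no region contains both $X$ and $X'$. They are adjacent, so by Proposition 2(a) they form a deadlock.

Every run therefore keeps all odd members or all even members of each clique. Its excess is at least $m\lfloor(k-1)/2\rfloor\ge m(k-1)/3=n/21$. □

The value $k+1$ in (c) is the least possible. If $T$ has at most $k$ parents, they separate it from all its other ancestors, and Proposition 2(c) gives $\mathrm{opt}_k(G,T)=0$.

### 5.4 Computational complexity for *max-k* ≥ 4

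**Theorem 4:** Fix $k\ge4$, and let $G$ and $T$ be given as input.

a. There is $\varepsilon_k>0$ such that it is NP-hard to find a run whose excess is within a factor $1+\varepsilon_k$ of the minimum. The same holds for the output size. Both statements hold even when $G$ has maximum degree at most $2k+3$ and $T$ has $k+1$ parents and no children.

b. A run with excess at most $(k^3+k^2+k)\,\mathrm{opt}_k(G,T)$ can be found in polynomial time.

See the Appendix for the proof.

## 6. Comparison of published heuristics with the best order

HITON-PC inserts variables in decreasing order of marginal association with $T$. After each insertion, its interleaved version tries to eliminate every candidate. Its semi-interleaved version tries only the newcomer and ends with a full pass. MMPC repeatedly discards the waiting variables that have a separator in $TPC(T)$, then inserts the one whose least association given subsets of $TPC(T)$ is largest. It also ends with a full pass.

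### 6.1 Ranking by association can be far from optimal

**Theorem 5:** For every $k\ge2$ and $n\ge4k+3$, there is a faithful linear Gaussian network with the following properties. Some run returns exactly $PC(T)$. The three algorithms above, with association measured by absolute population partial correlation, each return at least $n-4k-2$ false positives, with or without symmetry correction.

**Proof:** For $r=1,2$, let $Y_r$ be a source whose children form two sets $P_r,Q_r$ of $k$ variables each. The parents of $T$ are $P_1\cup P_2$. Add $n-4k-2$ variables $X_i$, each with parents $Q_1\cup Q_2$.

One run removes every $X_i$ using $\{Y_1,Y_2\}$, and then $Q_r\cup\{Y_r\}$ using $P_r$. Its output is $PC(T)$.

Every separator of $X_i$ contains both $Y_1$ and $Y_2$. Indeed, blocking all paths $T\leftarrow P\leftarrow Y_r\to Q\to X_i$ without $Y_r$ takes $k$ variables, and the other value of $r$ requires one more.

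Give every edge coefficient $\varepsilon$ and every error variance one. Then all partial correlations are $\varepsilon+O(\varepsilon^2)$ for adjacent pairs and $O(\varepsilon^2)$ for nonadjacent pairs. For small $\varepsilon>0$, each of the former exceeds each of the latter in absolute value. Almost all linear Gaussian parameters are faithful (Spirtes et al., 2000), so a small perturbation gives faithfulness and preserves these strict inequalities.

For any target, each algorithm now inserts all true neighbors first. For target $T$, these include the separator $P_r$ of $Y_r$. So $Y_r$ is discarded either before its insertion or before the next insertion. Thus $Y_1$ and $Y_2$ are never candidates together, and no $X_i$ is removed.

For target $X_i$, the same argument with $Q_r$ in place of $P_r$ shows that $T$ is not removed. The symmetry correction therefore keeps $X_i$. □

### 6.2 No heuristic keeps the candidate set small on all networks

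**Proposition 4:** For every $k\ge2$ there are $\delta>0$ and arbitrarily large networks with $|PC(T)|=2k$ on which some run returns $PC(T)$, yet every execution has $|TPC(T)|\ge\delta n$ at some time.

**Proof:** For some $h>0$ there are bipartite 3-regular graphs, with arbitrarily many vertices $s$, in which at least $hs$ edges leave every set of $s/2$ vertices. The bipartite Ramanujan graphs of Marcus et al. (2015) are examples. Fix such a graph.

Let the parents of $T$ be two sets $P_1,P_2$ of $k$ sources each. Each vertex $Y$ on side $r$ becomes a variable with parents $P_r$. Each edge $e=YY'$ becomes a variable $X_e$ with parents $Y,Y'$.

The set $\{Y,Y'\}$ is a separator of $X_e$. As in Theorem 5, every separator of $X_e$ contains it. The set $P_r$ is a separator of each $Y$ on side $r$. So removing all $X_e$ first yields $PC(T)$, and every execution eventually discards every $Y$.

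Let $w$ be the largest size of $TPC(T)$ in an execution. Consider the moment when exactly half of the variables $Y$ have been discarded, and an edge $e$ with exactly one discarded end. If $X_e$ is already discarded, the other end was in $TPC(T)$ at that time and still is. This accounts for at most $3w$ edges. Otherwise $X_e$ remains in the output, which accounts for at most $w$ edges. Hence $w\ge hs/4$, while $n=5s/2+2k$. □

## 7. Discussion

### 7.1 Main findings

With correct tests and a limit $k\ge2$, the heuristic affects the output of GLL as well as its speed. For $k=2$, reordering can remove the entire excess. For $k\ge3$ it cannot, and for $k\ge4$ even computing the best order is NP-hard.

The results also identify a second role for the symmetry correction. It was introduced to remove descendants of the target, but a suitable order removes all separable descendants without it. The false positives that no order avoids, beyond the inseparable ones, are caused by deadlocks among ancestors. With the orders of Corollary 1, the correction removes these too.

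### 7.2 Limitations and open problems

The lower bounds are worst-case statements under correct tests. They do not say how often deadlocks occur in real data. They do not contradict the GLL soundness theorem, which places no limit on conditioning sets.

The bounds depend on the rule that discarded variables are never conditioned on. An algorithm without this rule obtains $U$ with $O(n^{k+1})$ tests. Our optimal procedures for $k\le3$ use as many tests, so they establish what GLL can attain and are not proposed as faster algorithms.

For $k\ge4$ we have not closed the gap between $1-1/(k-1)$ and $1-1/k$. The best approximation factor in Theorem 4 is also open.

## Appendix A.

**Proof of Theorem 2:** Let $e=\{B,B'\}$ be a link with endpoints $x\in B$ and $y\in B'$. Put
$$O_e=B\cap B',\qquad J_e=O_e\cup\{x,y\}.$$
By (2), $J_e=N[B]\cap N[B']$. Paths and components in these sets refer to the induced subgraphs of $H$.

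**Lemma 1:**

a. Every neighbor of a vertex of $O_e$ lies in $J_e$. So does every vertex adjacent to two vertices of $J_e$.

b. Every component $D$ of $O_e$ has $N(D)=\{x,y\}$, and $J_e$ is connected.

c. Each endpoint lies in exactly one maximal region. Each vertex of $O_e$ lies in exactly two.

d. For distinct links $e,f$, the set $J_e\cap J_f$ is empty or consists of one common endpoint.

**Proof:** (a) A neighbor of a vertex of $O_e$ lies in both $N[B]$ and $N[B']$. So does a common neighbor of $x$ and $y$.

(b) By (a), $N(D)\subseteq\{x,y\}$. The set $B$ is connected and strictly contains $D$, so $N(D)$ meets $B$ and thus contains $x$. Likewise it contains $y$. This shows that $J_e$ is connected if $O_e\ne\emptyset$. If $O_e=\emptyset$, a neighbor of $y$ in $B$ lies in $B\cap N[B']=\{x\}$, so $x$ and $y$ are adjacent.

(c) Proposition 3 has the following consequence.

> (∗) If $B^*$ is a maximal region, $D$ is a region with $|N(D)|\le2$, and $B^*\cup D$ is connected, then $D\subseteq B^*$.

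Indeed, otherwise $B^*\cup D$ would be a larger region.

Suppose $y$ lies in a maximal region $B''\ne B'$. Then $\{B',B''\}$ is a link. By (b), the component $D$ of $y$ in $B'\cap B''$ is a region with two neighbors. Since $y\in N(B)$, (∗) gives $D\subseteq B$, contradicting $y\notin B$. The same argument applies to $x$.

Now suppose $v\in O_e$ lies in a third maximal region $B''$, and let $D$ be its component in $O_e$. By (∗), $D\subseteq B''$. The connected set $B''$ contains neither $x$ nor $y$, so $B''=D\subsetneq B$. This contradicts maximality.

(d) By (c), a vertex of $O_e$ is not an endpoint of any link and lies in no other $O_f$. Also by (c), the two endpoints determine their link. □

Let $C_e$ be the set of vertices that lie on every $x$–$y$ path in $J_e$. It includes $x$ and $y$.

**Lemma 2:** Each $C_e$ is a deadlock.

**Proof:** Its members lie in regions, so they are separable. Suppose $C_e$ is not a deadlock. By Proposition 2(a), some region $D$ contains a vertex $v\in C_e$ and satisfies $N(D)\cap C_e=\emptyset$. By Lemma 1(c), $D$ does not contain both endpoints.

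Suppose first that $D$ contains one endpoint, say $x$. Every $x$–$y$ path in $J_e$ then meets $N(D)\cap O_e$. This set is nonempty because $J_e$ is connected. It cannot be a single vertex, because that vertex would belong to $C_e$. Hence $|N(D)\setminus B'|\le1$. Also $|N(B')\setminus D|\le2$, since $x\in N(B')\cap D$. By (1), the connected set $D\cup B'$ is a region strictly containing $B'$, a contradiction.

Suppose next that $D$ contains neither endpoint. Then $x$ and $y$ lie in different components of $J_e-v$, and each of these components meets $N(D)$. Since $|N(D)|\le3$, one of them, say that of $x$, contains exactly one vertex $z\in N(D)$. Every $x$–$v$ path in $J_e$ passes through $z$, and every $x$–$y$ path in $J_e$ passes through $v$. So $z\in C_e$, again a contradiction. □

**Lemma 3:** Every deadlock contains some $C_e$.

**Proof:** It suffices to consider a minimal deadlock $C$, which lies in $A$. Suppose that for every link $f$ there is a vertex $c_f\in C_f\setminus C$. Fix $v\in C$. We construct a separator of $v$ disjoint from $C$.

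First choose a maximal region $B\ni v$. If there is only one, take it. Otherwise $v\in O_e$ for a unique link $e$. In $J_e-c_e$, the vertex $v$ cannot be joined to both endpoints. Name the two regions $B,B'$ so that $v$ is not joined there to the endpoint in $B'$.

Each separable $y\in N(B)$ lies in a maximal region $B_y$. It is the endpoint in $B_y$ of the link $f(y)=\{B,B_y\}$. Obtain $Z$ from $N(B)$ by replacing each such $y$ with $c_{f(y)}$. Then $|Z|\le3$, $Z\subseteq An(T)\setminus\{T\}$, and $Z\cap C=\emptyset$.

Consider a path in $H$ from $v$ to $T$, and let $y$ be its first vertex outside $B$. If $y$ is inseparable, then $y\in Z$. Otherwise there are two cases.

- Some vertex before $y$ lies outside $B_y$. The last such vertex is in $B\cap N(B_y)$, so it is the other endpoint of $f(y)$. The segment from it to $y$ lies in $J_{f(y)}$ and therefore contains $c_{f(y)}$.
- All vertices before $y$ lie in $B_y$. Then $v\in O_{f(y)}$, so $f(y)=e$. The segment from $v$ to $y$ lies in $J_e$, and it contains $c_e$ by the choice of $B$.

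Thus $Z$ meets every $v$–$T$ path in $H$. By Property 1 it is a separator of $v$, contradicting that $C$ is a deadlock. □

**Lemma 4:** The graph $\Gamma$ is a forest.

**Proof:** Suppose $\Gamma$ has a cycle. Let $W$ be the union of the sets $J_e$ over the links of the cycle, and let $w$ be the last vertex of $W$ in a topological order of $G$. Then $w$ has no child in $W$.

Every vertex of $O_e$ is a proper ancestor of $T$, so it has a child in $An(T)$. By Lemma 1(a), that child lies in $J_e$. Hence $w$ is a vertex of the cycle. It is an endpoint of two of its links $e,f$, and $J_e\cap J_f=\{w\}$ by Lemma 1(d).

By Lemma 1(b), $w$ has $H$-neighbors $a\in J_e$ and $b\in J_f$. A common child of $a$ and $w$ in $An(T)$ would lie in $J_e$ by Lemma 1(a), so there is none. The edge $w\to a$ is also excluded. Therefore $a\to w$, and likewise $b\to w$.

The distinct parents $a,b$ of $w$ are adjacent in $H$. So $b$ is adjacent to the two vertices $a,w$ of $J_e$, and Lemma 1(a) gives $b\in J_e$. This contradicts $J_e\cap J_f=\{w\}$. □

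By Lemmas 1(d), 2 and 3, the minimal deadlocks are exactly the sets $C_e$. A member of $C_e$ other than an endpoint lies in no other $C_f$. In a set meeting all deadlocks, it can therefore be replaced by an endpoint of $e$. Proposition 1 now shows that $\mathrm{opt}_3(G,T)$ is the vertex cover number of $\Gamma$. A forest is bipartite, so this number is at most $|A|/2$.

It remains to find an optimal run without knowing $G$. The $O(n^4)$ tests list all separators, so removability is decidable in polynomial time. We find the minimal deadlocks one at a time.

Let $W$ be the union of those already found. For each $D\subseteq W$ with $|D|\le2$ that is not one of them, check whether $(S\setminus W)\cup D$ is removable. If it is not, shrink it one element at a time to a minimal non-removable set. This is a minimal deadlock. It is new, because an old one would have to equal $D$. Any minimal deadlock not yet found meets $W$ only in endpoints, so some choice of $D$ succeeds until all are found. By Lemma 4 there are at most $n$ of them.

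From each minimal deadlock, choose two members that include all those it shares with other minimal deadlocks. These pairs form a forest with the same vertex cover number as $\Gamma$. Compute a minimum vertex cover $K$ of this forest, and order $S\setminus K$ by Proposition 1. The result is an optimal run. □

**Proof of Theorem 4:** (a) For some $\gamma>0$, it is NP-hard to approximate minimum vertex cover within a factor $1+\gamma$ on graphs of maximum degree three (Alimonti and Kann, 2000). Let $F$ be such a graph, with $m$ edges, no isolated vertices, and cover number $\tau\ge m/3$.

Replace each edge $uv$ by a path $u,a,b,v$, obtaining a graph $F'$ of girth at least nine. Its cover number is $\tau+m$ (Poljak, 1974). To see this, note that a cover of $F$ extends to a cover of $F'$ by one new vertex per edge. Conversely, if a cover of $F'$ contains both $a$ and $b$, replace $a$ by $u$. Afterwards it has exactly $m$ new vertices, and its original vertices cover $F$.

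We now build $G$.

1. For each path $u,a,b,v$, add the edges $u\to a$ and $v\to b$, and a new common child of $a$ and $b$. The moral graph induces $F'$ on $V(F')$.
2. Give each vertex of $F'$ new private children until it has exactly $k$ moral neighbors. Each receives at least $k-3$.
3. List the children created in steps 1 and 2 as $E_1,\dots,E_M$. Add layers $L_1,\dots,L_M$ of $k+1$ vertices each. Every vertex of $L_j$ has parents $\{E_j\}\cup L_{j-1}$, where $L_0=\emptyset$. The parents of $T$ are $L_M$.

The maximum degree is at most $2k+3$, every variable is in $An(T)$, and $n\le c_k\tau$ for a constant $c_k$. Each $E_j$ and each layer vertex is either a parent of $T$ or has $k+1$ internally disjoint directed paths to $T$. These variables are inseparable, so every region lies in $V(F')$.

Each single vertex of $F'$ is a region. Let $B\subseteq V(F')$ be connected, with $s\ge2$ vertices. If $s\ge8$, its private children give $|N(B)|\ge8(k-3)>k$.

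If $s\le7$, the girth bound implies that $B$ induces a tree and that no other vertex of $F'$ has two neighbors in $B$. Exactly $ks-2(s-1)$ edges of $H$ leave $B$. Two of them share their outer end only at the common child of a pair $a,b\in B$, and there are at most $s-1$ such pairs. Hence
$$|N(B)|\ge ks-3(s-1)=k+(k-3)(s-1)>k.$$

All regions are therefore single vertices, and the only separator of a vertex of $F'$ is its $H$-neighborhood. The removable sets are exactly the independent sets of $F'$, so $\mathrm{opt}_k(G,T)=\tau+m$. A run with excess $\tau+m+t$ yields, in polynomial time, a cover of $F$ of size at most $\tau+t$.

A run within a factor $1+\varepsilon_k$ of optimal, in excess or in output size, has $t\le\varepsilon_kn\le\varepsilon_kc_k\tau$. Taking $\varepsilon_k=\gamma/c_k$ proves (a).

(b) For fixed $k$, all regions can be listed in polynomial time. Call a nonempty subset of $A$ *heavy* if it is connected in $H$ and contained in no region. By Proposition 2(a), a heavy set is a deadlock, and no single vertex is heavy.

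Start with $K=\emptyset$. While $A\setminus K$ has a heavy component, grow a connected subset of that component one vertex at a time until it first becomes heavy. Write it as $D\cup\{Y\}$, where $Y$ was added last and $D$ lies in a region $B$. Then $Y\in N(B)$. Add $N(B)\cap A$ to $K$.

After this step, any component of $A\setminus K$ that meets $D$ lies in $B$ and is not heavy. The heavy sets found in different rounds are therefore disjoint. There are at most $\mathrm{opt}_k(G,T)$ rounds, so $|K|\le k\,\mathrm{opt}_k(G,T)$.

At the end, each component $C$ of $A\setminus K$ lies in a region $B_C$. For each $v\in K$, choose a region $B_v\ni v$. Let $K'$ be the union of $K$, all sets $N(B_v)$, and the sets $N(B_C)$ for all components $C$ that meet some $N(B_v)$. Each $N(B_v)$ meets at most $k$ components, so $|K'|\le(1+k+k^2)|K|$.

If a component $C$ has no neighbor in $K$, then $N(C)\subseteq U$, and hence $B_C=C$. If $C$ is adjacent to some $v\in K$, then either $C\subseteq B_v$ or $C$ meets $N(B_v)$. In every case, each member of $C$ has a separator in $(U\cup K')\cap An(T)$.

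Remove $S\setminus A$ by Proposition 2(b), then remove $A\setminus K'$ in any order, and extend the sequence to a run. Its excess is at most $|K'|\le(k^3+k^2+k)\,\mathrm{opt}_k(G,T)$. □
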